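# On Proving the Hardness of Explaining Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Izza and Marques-Silva showed that recognizing an abductive explanation of a random forest (RF) is $\mathrm{D^P}$-complete. Their proof imports the $\mathrm{D^P}$-hardness of recognizing prime implicants of DNF formulas, and then simulates a DNF by a forest padded with constant trees. This paper gives a direct proof whose only external ingredient is the Cook–Levin theorem. The clauses of two formulas are placed in one forest, where each formula provides the votes that the other must overcome. The reduction needs no intermediate problem and no constant trees, and its correctness follows from one count of votes. The point to explain is always the zero vector, and the candidate explanation is always the same single literal.

## 1 Introduction

Logic-based explainability accounts for a prediction by exhibiting a minimal set of feature values that forces it. Such a set is called a PI-explanation [Shih *et al.*, 2018] or an abductive explanation (AXp) [Ignatiev *et al.*, 2019]. For random forests, the basic complexity result is that recognizing an AXp is $\mathrm{D^P}$-complete [Izza and Marques-Silva, 2021].

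The original proof takes its hardness from a theorem on prime implicants of DNF formulas, for which it cites [Umans *et al.*, 2006]. The corresponding theorem for general formulas is in [Goldsmith *et al.*, 2008]. A DNF is then turned into a forest with one tree per term, together with constant trees that shift the majority threshold. The analogous translation for clauses appears in [Audemard *et al.*, 2022; Marques-Silva, 2022]. More recently, Amadori *et al.* [2026, Theorem 14 and Remark 7] obtained hardness for sets of at most one feature and trees with at most two tests.

This paper proves the theorem of Izza and Marques-Silva from the definition of $\mathrm{D^P}$. Two ideas are borrowed. The first is to use one tree per clause, as in the translations above. The second is to let a fresh variable be the whole candidate explanation, so that sufficiency concerns one formula and minimality concerns another. We recall this idea from Goldsmith *et al.*

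What we add is the arrangement of the votes. The fresh variable switches off one of two equally large groups of trees, and that group then does the work of the constant trees. One more tree, which reads a feature of its own, both prevents ties and fixes the prediction at the zero vector.

Section 2 gives the definitions, and Section 3 contains the entire proof. Section 4, which the proof does not need, treats forests of small trees. Section 5 concludes.

## 2 Preliminaries

**ML Classification.** A classifier is a function $\tau$ from a feature space $\mathbb{F}=\mathbb{D}_1\times\cdots\times\mathbb{D}_m$ to a finite set of classes. Each domain is an explicitly listed finite set, or an interval of integers or of reals. Numbers in the input are rational and written in binary.

**Decision Trees and Random Forests.** Each non-terminal node of a decision tree (DT) tests one feature, for membership in listed values or intervals. Each terminal node carries a class. An RF $\mathfrak{F}$ is a list of DTs. Its prediction $\tau(\mathbf{x})$ is the class for which the most trees vote, with ties resolved by a fixed order on the classes.

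The numbers in the input cut each numerical domain into points and open intervals on which every test is constant. Each nonempty piece contains a value of polynomial bit length. Hence, when guessing a point of $\mathbb{F}$, it is enough to guess one of polynomial size.

**Boolean Satisfiability.** The class $\mathrm{D^P}$ consists of the languages $L_1\setminus L_0$ with $L_0,L_1\in\mathrm{NP}$ [Papadimitriou and Yannakakis, 1984]. Completeness is with respect to polynomial-time many-one reductions.

The Cook–Levin theorem states that, for every $L\in\mathrm{NP}$, a string $s$ can be mapped in polynomial time to a CNF formula that is satisfiable iff $s\in L$. Moreover, three literals per clause suffice [Cook, 1971; Karp, 1972].

**Abductive Explanations.** Let $\mathbf{v}\in\mathbb{F}$ have prediction $c=\tau(\mathbf{v})$. We identify a set of literals $(x_j=v_j)$ with the set $\mathcal{X}$ of their features. Call $\mathcal{X}$ *sufficient* if $\tau(\mathbf{x})=c$ for every $\mathbf{x}\in\mathbb{F}$ that agrees with $\mathbf{v}$ on $\mathcal{X}$. An *AXp* is a sufficient set with no sufficient proper subset.

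**Example 1.** Over Boolean features $(z,w,y_1,y_2)$, take five trees computing

$$\neg z\wedge y_1,\qquad \neg z\wedge\neg y_1,\qquad z\wedge(y_1\vee y_2),\qquad z\wedge\neg y_1,\qquad w.$$

When $z=0$, at most two trees vote for class 1, so the prediction is 0. At $(1,1,0,1)$, three trees vote for class 1. Thus, for $\mathbf{v}=\mathbf{0}$, the set $\{z\}$ is sufficient and $\emptyset$ is not, which makes $\{z\}$ an AXp.

## 3 Complexity of AXps for RFs

The forest of Example 1 encodes the unsatisfiable formula $y_1\wedge\neg y_1$ and the satisfiable formula $(y_1\vee y_2)\wedge\neg y_1$. The proof does the same for an arbitrary pair.

**Theorem 1.** *Given an RF, a point $\mathbf{v}$ with prediction $c$, and a set of literals of $\mathbf{v}$, it is $\mathrm{D^P}$-complete to decide whether the set is an AXp. Hardness holds already for Boolean features, two classes, an odd number of trees, $\mathbf{v}=\mathbf{0}$, and a single literal.*

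*Proof. Membership.* A set fails to be sufficient iff some point agrees with $\mathbf{v}$ on it and has a prediction other than $c$. Such a point can be guessed and checked in polynomial time. Supersets of sufficient sets are sufficient, so $\mathcal{X}$ is an AXp iff $\mathcal{X}$ is sufficient and no $\mathcal{X}\setminus\{j\}$ with $j\in\mathcal{X}$ is sufficient. The first condition is in coNP. The second is in NP, by guessing one point for each $j$.

*Hardness.* Let $L_0,L_1\in\mathrm{NP}$, and let $s$ be a string. For $b\in\{0,1\}$, the Cook–Levin theorem gives a CNF formula

$$\varphi_b=C_{b,1}\wedge\cdots\wedge C_{b,n}$$

that is satisfiable iff $s\in L_b$. We may use the same $n$ for both formulas, by appending copies of $(y_1\vee\neg y_1)$ to the shorter one. Let $\mathbf{y}$ list their variables, which they may share.

The features are $\mathbf{y}$ and two new Boolean variables $z$ and $w$. The classes are 0 and 1. The forest has the following $2n+1$ trees.

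i. For each clause $C_{b,i}$, one tree votes 1 iff $z=b$ and $\mathbf{y}$ satisfies $C_{b,i}$. It first tests $z$. If $z=b$, it tests the variables of the clause in turn, stopping when it finds a true literal.

ii. One tree votes the value of $w$.

The number of nodes is linear in the length of the formulas, so the construction takes polynomial time.

Class 1 needs $n+1$ votes. When $z=b$, the $n$ trees of $\varphi_{1-b}$ vote 0, so class 1 wins iff all the other $n+1$ trees vote 1. That is,

$$\tau(z,w,\mathbf{y})\;=\;w\wedge\varphi_z(\mathbf{y}).\tag{1}$$

Take $\mathbf{v}=\mathbf{0}$. By (1), its prediction is 0, and:

- $\{z\}$ is sufficient iff $\varphi_0$ is unsatisfiable;
- $\emptyset$ is sufficient iff both $\varphi_0$ and $\varphi_1$ are unsatisfiable.

Hence $\{z\}$ is an AXp iff $\varphi_0$ is unsatisfiable and $\varphi_1$ is satisfiable, that is, iff $s\in L_1\setminus L_0$. $\square$

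**Comparison with the Original Proof.** Traced back to a pair of CNF formulas, the original argument has three stages.

1. Recognizing a prime implicant of a DNF is shown to be $\mathrm{D^P}$-hard. This is the cited theorem.
2. The DNF is simulated by term trees and constant trees.
3. Prime implicants are matched with AXps. This requires a point of class 1 that extends the given term. The original leaves that choice implicit, and an extension of class 0 needs an easy separate case.

The proof above has one construction and one identity. The test on $z$ selects a formula and also sets the majority threshold, so it replaces the first two stages. The third stage does not arise, because the zero vector has class 0 whatever the formulas are.

**Computing AXps.** Identity (1) also gives the known hardness of *finding* an AXp (see [Ordyniak *et al.*, 2024]). Take $\varphi_0=\varphi_1=\varphi$. If $\varphi$ is unsatisfiable, then $\emptyset$ is the only AXp of $\mathbf{0}$. Otherwise, every AXp of $\mathbf{0}$ is nonempty. A polynomial-time algorithm that returns one AXp would therefore imply $\mathrm{P}=\mathrm{NP}$.

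## 4 Forests of Small Trees

With three literals per clause, every tree in Section 3 has at most four non-terminal nodes. The same use of $z$ also gives the bound of two, at the price of a graph problem and of constant trees. This bound is due to Amadori *et al.* [2026]. We have not examined their proof, and we claim no priority for the argument below.

**Proposition 2.** *The problem of Theorem 1 remains $\mathrm{D^P}$-hard when every tree has at most two non-terminal nodes.*

*Proof.* Write $\alpha(G)$ for the largest size of an independent set of a graph $G$. Deciding whether $\alpha(G)\ge k$, given $G$ and $1\le k\le|V(G)|$, is NP-complete, since it is the clique problem of [Karp, 1972] on the complement graph.

So, for $L_0,L_1\in\mathrm{NP}$ and a string $s$, we can compute vertex-disjoint graphs $G_0,G_1$ and such a target $k$, with $\alpha(G_b)\ge k$ iff $s\in L_b$. The target can be made common to both graphs because adding an isolated vertex raises $\alpha$ by one. Let $(V,E)$ be the union of the two graphs.

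The features are Boolean variables $z$ and $y_u$ for $u\in V$. The forest has the following trees.

i. For each $b$ and each vertex $u$ of $G_b$, one tree computes $(z=b)\wedge y_u$.

ii. For each edge $uu'\in E$, one tree computes $\neg(y_u\wedge y_{u'})$.

iii. There are $|E|+k$ trees that always vote 0, and $|V|-k+1$ trees that always vote 1.

This makes $2(|V|+|E|)+1$ trees. Hence class 1 wins iff it receives at least $|E|+k$ votes from (i) and (ii). At $\mathbf{0}$ it receives only $|E|$ such votes, so $\tau(\mathbf{0})=0$.

Consider a point with $z=b$. Let $S$ be the set of vertices $u$ of $G_b$ with $y_u=1$, and let $e(S)$ be the number of edges inside $S$. Class 1 receives at most $|E|+|S|-e(S)$ votes from (i) and (ii). Deleting one endpoint of each edge inside $S$ leaves an independent set, so $|S|-e(S)\le\alpha(G_b)$. The resulting bound $|E|+\alpha(G_b)$ is attained when $\mathbf{y}$ is the indicator vector of a largest independent set of $G_b$.

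Thus some point with $z=b$ has class 1 iff $s\in L_b$. As in Theorem 1, $\{z\}$ is an AXp of $\mathbf{0}$ iff $s\in L_1\setminus L_0$. $\square$

## 5 Conclusion

The $\mathrm{D^P}$-hardness of recognizing AXps of random forests follows from the Cook–Levin theorem and one observation: a majority of $2n+1$ small trees computes $w\wedge\varphi_z(\mathbf{y})$. The rest of the hardness argument uses only this identity. It therefore applies unchanged to any family of classifiers in which this function can be built in polynomial time.

## References

[Amadori *et al.*, 2026] D. Amadori, M. Baldi, P. Sala, E. M. S. Tosato, and N. Zerman. Enumerating the maximal reasons of tree ensembles: Complexity and an anytime tableau. arXiv:2612.50564, 2026.

[Audemard *et al.*, 2022] G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. Trading complexity for sparsity in random forest explanations. In *AAAI*, 2022. arXiv:2108.05276.

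[Cook, 1971] S. A. Cook. The complexity of theorem-proving procedures. In *STOC*, pages 151–158, 1971.

[Goldsmith *et al.*, 2008] J. Goldsmith, M. Hagen, and M. Mundhenk. Complexity of DNF minimization and isomorphism testing for monotone formulas. *Inf. Comput.*, 206(6):760–775, 2008. Preliminary version in *MFCS*, 2005.

[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *AAAI*, pages 1511–1519, 2019.

[Izza and Marques-Silva, 2021] Y. Izza and J. Marques-Silva. On explaining random forests with SAT. In *IJCAI*, 2021. arXiv:2105.10278.

[Karp, 1972] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[Marques-Silva, 2022] J. Marques-Silva. Logic-based explainability in machine learning. arXiv:2211.00541, 2022.

[Ordyniak *et al.*, 2024] S. Ordyniak, G. Paesani, M. Rychlicki, and S. Szeider. Explaining decisions in ML models: A parameterized complexity analysis. arXiv:2407.15780, 2024.

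[Papadimitriou and Yannakakis, 1984] C. H. Papadimitriou and M. Yannakakis. The complexity of facets (and some facets of complexity). *J. Comput. Syst. Sci.*, 28(2):244–259, 1984.

[Shih *et al.*, 2018] A. Shih, A. Choi, and A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, pages 5103–5111, 2018.

[Umans *et al.*, 2006] C. Umans, T. Villa, and A. L. Sangiovanni-Vincentelli. Complexity of two-level logic minimization. *IEEE Trans. Comput. Aided Des. Integr. Circuits Syst.*, 25(7):1230–1246, 2006.
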